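\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}_{k_1,k_2}(\Theta)}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}_P}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf Expert Estimation in Hierarchical Mixture of Experts:\\ A Harmonic-Mean Law Separates Softmax from Laplace Gating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study over-specified Gaussian hierarchical mixtures of linear experts. For the slope of an expert fitted $m$ times, the theorems of Nguyen, Han, Harris, Saria and Ho give the rate $n^{-1/(2m)}$ under Softmax-Softmax and Softmax-Laplace gating, and $n^{-1/4}$ under Laplace-Laplace gating, when the number of groups is known. We improve all three. With an inner Softmax gate the rate is $n^{-1/(2r)}$, where $r$ also depends on the smallest number $m_0$ of times that an expert of the same group is fitted. For $m_0\geq2$, the best exponent $r$ in the underlying Hellinger inequality lies between the harmonic mean of $m$ and $m_0$ and that mean plus $3/5$. For Softmax-Laplace gating we obtain $n^{-1/4}$. For Laplace-Laplace gating we show that $n^{-1/4}$ persists when every level is over-specified, at any depth. Finally, local minimax lower bounds show that a single over-specified Softmax level can force an arbitrarily slow polynomial rate.
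\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture of experts (MoE) \cite{jacobs} combines several regression models with weights that depend on the input. In a hierarchical mixture of experts (HMoE) \cite{jordan}, an outer gate selects a group and an inner gate selects an expert in that group. The true number of experts is rarely known, so one fits too many. Several fitted experts then approach the same true expert. Their errors can cancel in the density, which slows their convergence. We ask how much cancellation each gating function allows.

\para{Related works.} Ho and Nguyen \cite{honguyen} tied the rates of over-specified Gaussian mixtures to a system of polynomial equations. This approach was carried to Gaussian MoE with input-free gates \cite{hyj}, Softmax gates \cite{demystify} and Laplace gates \cite{fusemoe}; the last two use the Voronoi losses of \cite{manole}. More recent work on Softmax gates treats the merging of fitted experts \cite{dendro}, and posterior rates for strongly identifiable experts, a class that excludes linear ones \cite{bayes}.

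Our starting point is the HMoE analysis of Nguyen, Han, Harris, Saria and Ho \cite{source}, in which the number of groups is known. For a slope fitted $m\ge2$ times, their Theorems 1--3 state the rates $n^{-1/r^{SS}(m)}$, $n^{-1/r^{SL}(m)}$ and $n^{-1/4}$ under Softmax-Softmax, Softmax-Laplace and Laplace-Laplace gating. These are upper bounds, so they leave open whether the gates really differ.

Zhang and Zhang \cite{zz} have since solved the Ho--Nguyen system, and their result implies $r^{SS}(m)=r^{SL}(m)=2m$. They also observed that duplicating every expert under a Softmax gate, with a common shift of the gating slopes, leaves the density unchanged. This refutes the Hellinger inequality of \cite{demystify} once every expert can be fitted twice, and the same example applies to \cite[Theorem 1]{source}. The behavior of the experts in that regime is the main subject of this paper.

\para{Contributions.} Rates are quoted up to logarithmic factors.

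\para{1. A harmonic-mean law for Softmax gating.} Suppose that an expert is fitted $m$ times and that the least replicated expert of its group is fitted $m_0\geq2$ times. We prove that the best exponent of its slope in the Hellinger inequality lies between
\[
\frac{2mm_0}{m+m_0}\qquad\text{and}\qquad\min\Big\{m,\ \frac{2mm_0}{m+m_0-1}\Big\}.
\]
The exponent in \cite{source,demystify} is $m$. Our two bounds agree when $m_0=m$ and never differ by more than $3/5$; we do not close this gap. With $8$ true and $32$ fitted experts per group, the guaranteed rate improves from $n^{-1/50}$ to $n^{-13/132}$, and the lower bound is $n^{-14/132}$.

\para{2. The rate $n^{-1/4}$ under Laplace gating.} When the number of groups is known, an inner Laplace gate alone gives $n^{-1/4}$. When all gates are Laplace, this rate holds with all widths unknown, at any depth, and with no condition on the true parameters.

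\para{3. A separation between the gates.} We prove local minimax lower bounds. They show that, among the four combinations of gates, only Laplace-Laplace has a slope exponent that stays bounded as the fitted widths grow.

\para{Organization.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:rates} states the results, and Section~\ref{sec:discussion} discusses what remains open. The theorems are proved in Section~\ref{sec:proofs} and the auxiliary results in the appendices.

\para{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\pi(\cdot|\mu,\nu)$ for the Gaussian density with mean $\mu$ and variance $\nu$, and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the true model, the fitted class and the covariate law. The symbol $\Ot$ hides powers of $\log n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

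A two-level HMoE $G$ consists of groups $I$, with parameters $(a_I,b_I)\in\R^d\times\R$, and leaves $i$, each belonging to one group. A leaf has gating parameters $(\omega_i,\beta_i)\in\R^d\times\R$ and an \emph{expert} $(\eta_i,\tau_i,\nu_i)\in\R^d\times\R\times(0,\infty)$, made of a slope, an intercept and a variance. The conditional density is
\begin{equation}\label{eq:model}
p_G(y|x)=\sum_i g_i(x)\,\pi(y|\eta_i^\top x+\tau_i,\nu_i),
\end{equation}
where, for a leaf $i$ of group $I$,
\[
g_i(x)=\sigma_I(x)\,\frac{e^{s_2(x,\omega_i)+\beta_i}}{\sum_{i'\in I}e^{s_2(x,\omega_{i'})+\beta_{i'}}},\qquad
\sigma_I(x)=\frac{e^{s_1(x,a_I)+b_I}}{\sum_{I'}e^{s_1(x,a_{I'})+b_{I'}}}.
\]
Each score is either \emph{Softmax}, $s(x,c)=c^\top x$, or \emph{Laplace}, $s(x,c)=-\|x-c\|$. In the Laplace case we call $c$ a \emph{center}. This gives four types SS, SL, LS and LL, with the outer gate named first.

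We observe $n$ independent copies of $(X,Y)$, where $Y|X$ has density $p_{G_*}$. The true model $G_*$ has $k_1^*$ groups, indexed by $J$, with $k_2^*$ leaves each. We index its \emph{distinct} experts $(\eta_j^*,\tau_j^*,\nu_j^*)$ by $j$, and let $g_j^*(x)$ be the total weight of the true leaves that carry expert $j$.

\para{Maximum likelihood estimation (MLE).} Fix $k_1\geq k_1^*$ and $k_2\geq k_2^*$. Let $\G$ be the class of models with at most $k_1$ groups and at most $k_2$ leaves per group, in which $(b_I,a_I,\beta_i,\omega_i,\eta_i,\tau_i,\nu_i)\in\Theta$ for every leaf $i$ of every group $I$. Let $\widehat G_n$ maximize the likelihood over this class. The setting of \cite{source} has $k_1=k_1^*$.

\para{Assumptions.} The first two hold throughout. The others are used only where they are named.
\begin{itemize}
\item[(A.1)] $\Theta$ is compact, $G_*\in\G$, and $X$ is bounded.
\item[(A.2)] The law $\PP_X$ of $X$ has a Lebesgue density.
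\item[(A.3)] The $k_1^*k_2^*$ true experts are pairwise distinct.
\item[(A.4)] $\Theta$ contains a neighborhood of every point obtained from a true leaf by adding, to $b$ or to $\beta$, the logarithm of a Gauss--Hermite weight of order at most $\max\{k_1,k_2\}$.
\end{itemize}
In \cite{source}, distinctness is required only within groups. Assumption (A.4) leaves room to split a true component and is needed only for lower bounds.

\subsection{Density Estimation}

Put
\[
D(G)=\E_X\,h\big(p_G(\cdot|X),p_{G_*}(\cdot|X)\big),\qquad
H^2(G,G')=\E_X\,h^2\big(p_G(\cdot|X),p_{G'}(\cdot|X)\big),
\]
so that $D(G)\leq H(G,G_*)\le 1$. The following is a uniform version of \cite[Proposition 2]{source}, proved in Appendix~\ref{app:density}.

\begin{proposition}\label{prop:density}
For each type there is a constant $C$ such that
\[
\sup_{G\in\G}\PP_G\Big(H(\widehat G_n,G)>C\sqrt{\log n/n}\Big)\to0 .
\]
\end{proposition}

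An inequality $\|\Delta\|^r\lesssim D(G)$ for a parameter error $\Delta$ therefore gives the MLE the rate $\Ot(n^{-1/(2r)})$. We call $r$ the \emph{exponent} of that parameter. Smaller is better.

\section{Convergence Rates of Parameter Estimation and Expert Estimation}\label{sec:rates}

\para{System of polynomial equations.} We use the following result of Zhang and Zhang \cite[Theorem 2.2]{zz}.

\begin{lemma}[\cite{zz}]\label{lem:zz}
Let $m\geq2$, $w_i>0$ and $\alpha_i,\gamma_i\in\R$. If the coefficients of $t,t^2,\ldots,t^{2m}$ in $\sum_{i=1}^m w_ie^{\alpha_it+\gamma_it^2}$ all vanish, then $\alpha_i=\gamma_i=0$ for all $i$. The coefficients of $t,\ldots,t^{2m-1}$ can vanish with some $\alpha_i\neq0$.
\end{lemma}

Each of the three systems in \cite{source} contains this one, and a solution of this one extends to them by setting the other unknowns to zero. Hence $r^{SS}(m)=r^{SL}(m)=r^{LL}(m)=2m$. The slope exponents stated in \cite{source} are thus $m$, $m$ and $2$.

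\para{Voronoi loss.} Assign each leaf of $G$ to the true expert nearest to its own expert, breaking ties by a fixed rule. Let $\V_j$ be the resulting cell of expert $j$, and let $m_j=|\V_j|$. For $i\in\V_j$ put $\Delta\eta_i=\eta_i-\eta_j^*$, and define $\Delta\tau_i$ and $\Delta\nu_i$ likewise. Given slope exponents $r=(r_j)$, set
\begin{align*}
\mathcal L_r(G,G_*)={}&|\{j:m_j=0\}|+\sum_{j:m_j=1}\sum_{i\in\V_j}\big(\|\Delta\eta_i\|+|\Delta\tau_i|+|\Delta\nu_i|\big)\\
&+\sum_{j:m_j>1}\sum_{i\in\V_j}\big(\|\Delta\eta_i\|^{r_j}+|\Delta\tau_i|^{2m_j}+|\Delta\nu_i|^{m_j}\big).
\end{align*}
This corresponds to the expert part of the loss in \cite{source}, whose factors $e^{b_I+\beta_i}$ are bounded above and below by (A.1).

Gating parameters cannot be included in general. If $k_2\geq2k_2^*$, add to each true leaf a copy with $\omega$ shifted by a fixed vector $v$. The numerator and denominator of an inner Softmax mixture are both multiplied by $1+e^{v^\top x}$, so $D(G)=0$ \cite{zz}. We return to the gates in Theorem~\ref{thm:LL}(b).

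Call a cell \emph{unsplit} if it lies in one fitted group, and \emph{split} otherwise. Call $G$ \emph{aligned} if no cell is empty and the cells of each true group together form one fitted group. The loss of \cite{source} is built for aligned models. Our inequalities hold for all $G$, but the first two theorems are strongest for aligned $G$. The next result, proved in Appendix~\ref{app:ident}, gives conditions under which alignment is automatic.

\begin{proposition}\label{prop:align}
Let $k_1=k_1^*$, and assume (A.3) and one of the following.
\begin{itemize}
\item[(a)] The type is SL or LS, $d\geq2$, and the $a_J^*$ are distinct.
\item[(b)] The type is SS, and some unit vector $v$ satisfies $|v^\top(a_J^*-a_{J'}^*)|>W$ for all $J\neq J'$. Here $W$ is the maximum of $v^\top(\omega-\omega')$ over the inner gating slopes allowed by $\Theta$.
\end{itemize}
Then every $G\in\G$ with $D(G)$ small enough is aligned. In particular, $\widehat G_n$ is aligned with probability tending to one.
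\end{proposition}

Condition (b) says that the outer gate is sharper than the inner gates. It is void for the one-level model $k_1=k_1^*=1$.

\subsection{Softmax-Softmax and Laplace-Softmax Gating Gaussian HMoE}

\para{Challenges.} Let $Z$ be standard normal. Tilting by $e^{\delta sZ}$ moves its mean to $\delta s$, so
\begin{equation}\label{eq:tilt}
\E\Big[e^{\delta sZ}\,\pi\big(y\,|\,\mu-\delta\eps s+\eps Z,\ \nu-\eps^2\big)\Big]=e^{\delta^2s^2/2}\,\pi(y|\mu,\nu).
\end{equation}
Take $s=v^\top x$. A spread $\delta$ of the gating slopes and a spread $\eps$ of the intercepts then hide an error $\delta\eps$ in the expert slope. With $m$ leaves, the expectation can be imitated up to $\eps^{2m}$ when $\delta\le\eps$. The factor $e^{\delta^2s^2/2}$ cancels in the gate only if every other cell of the group produces it too, and a cell with $m_0$ leaves can do so up to $\delta^{2m_0}$. The slope exponent therefore depends on two cells, and a polynomial system attached to one cell cannot detect it.

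Let $\V_j$ be nonempty and unsplit. Call $j'$ an \emph{anchor} of $j$ if the two experts belong to the same true group, $\V_{j'}\neq\emptyset$, and $\V_j\cup\V_{j'}$ lies in one fitted group. In particular, $j$ is an anchor of itself. Let $m_j^0\leq m_j$ be the smallest cell size among the anchors of $j$. For aligned $G$, this is the smallest cell size in the group. For $m\geq2$ and $1\leq m_0\leq m$, define
\[
\underline r(m,m_0)=\max\Big\{2,\frac{2mm_0}{m+m_0}\Big\},\qquad
\overline r(m,m_0)=\min\Big\{m,\frac{2mm_0}{m+m_0-1}\Big\}.
\]

\begin{theorem}\label{thm:SS}
Let the type be SS or LS, and assume (A.3). Put $r_j=\overline r(m_j,m_j^0)$ for unsplit cells and $r_j=2m_j$ for split cells. Then
\[
D(G)\gtrsim\mathcal L_r(G,G_*)\qquad\text{for all }G\in\G .
\]
Consequently $\mathcal L_r(\widehat G_n,G_*)=\Ot(n^{-1/2})$.
\end{theorem}

The proof is in Section~\ref{sec:proofSS}. We make two comments.

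\para{(i) Sharpness.} Theorem~\ref{thm:lower} shows that $\overline r$ cannot be replaced by anything below $\underline r$. The two agree when $m_0\in\{1,m\}$. Otherwise $M=m+m_0\geq5$ and $2mm_0\leq(M^2-1)/2$, so
\begin{equation}\label{eq:gap}
\overline r-\underline r\leq\frac{2mm_0}{M(M-1)}\leq\frac{M+1}{2M}\leq\frac35 .
\end{equation}

\para{(ii) Comparison with the exponent $m$.} We have $\overline r<m$ whenever $m\geq m_0+2$, and $\overline r\leq2m_0$ however large $m$ is. The worst case is therefore governed by the ratio $k_2/k_2^*$, whereas the worst exponent in \cite{source} is $k_2-k_2^*+1$.

\begin{corollary}\label{cor:worst}
Let the type be SS or LS, let $k_2>k_2^*\geq2$, and assume (A.3) and (A.4). Let $r^\star$ be the infimum of all $r$ such that $\max_i\|\Delta\eta_i\|^r\lesssim D(G)$ over all aligned $G\in\G$. Then $r^\star\leq2\lfloor k_2/k_2^*\rfloor$ and
\[
-2\leq r^\star-\frac{2k_2}{\big(1+\sqrt{k_2^*-1}\big)^2}\leq1 .
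\]
\end{corollary}

For $k_2^*=8$ and $k_2=32$, both $\underline r$ and $\overline r$ are largest at $(m,m_0)=(11,3)$. This gives $66/14\leq r^\star\leq66/13$, in place of $25$.

\subsection{Softmax-Laplace Gating Gaussian HMoE}

In \cite{source}, an interaction between the outer Softmax gate and the experts leads to the slope exponent $m$ for this type. However, all leaves of an unsplit cell share one outer weight, so the spread $\delta$ in \eqref{eq:tilt} is not available to them.

\begin{theorem}\label{thm:SL}
Let the type be SL. Put $r_j=2$ for unsplit cells and $r_j=2m_j$ for split cells. Then $D(G)\gtrsim\mathcal L_r(G,G_*)$ for all $G\in\G$. In particular, under Proposition~\ref{prop:align}(a), every slope of the MLE converges at the rate $\Ot(n^{-1/4})$.
\end{theorem}

The proof is in Section~\ref{sec:proofL}.

\subsection{Laplace-Laplace Gating Gaussian HMoE}

When both gates are Laplace, split cells do no harm, and the number of groups need not be known.

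To state the part about gates, call a group or a leaf a \emph{node}. A node $q$ has a center $c_q$, which is $a_I$ or $\omega_i$, and a mass $w_q$, which is $e^{b_I}$ or $e^{\beta_i}$. For a true center $c$, let $w_c^*$ be its mass and let $N_c$ be the set of fitted nodes whose nearest true center is $c$.

\begin{theorem}\label{thm:LL}
Let the type be LL, with any $k_1\geq k_1^*$ and $k_2\geq k_2^*$.
\begin{itemize}
\item[(a)] With $r_j=2$ for every cell, $D(G)\gtrsim\mathcal L_r(G,G_*)$ for all $G\in\G$. Hence every slope of the MLE converges at the rate $\Ot(n^{-1/4})$. The same holds for trees of any bounded depth and width, where $g_i$ is the product of the Laplace gates on the path to leaf $i$.
\item[(b)] In the two-level model, assume also (A.3), that $d,k_1^*,k_2^*\geq2$, and that all true centers are distinct. If $D(G)$ is small enough, then for $q\in N_c$,
\[
\|c_q-c\|^2\lesssim D(G),\qquad\text{and}\qquad\|c_q-c\|\lesssim D(G)\ \text{ when }|N_c|=1 .
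\]
If all nodes of $N_c\cup N_{c'}$ compete in one fitted gate, then
\[
\sum_{q\in N_c}w_q\Big/\sum_{q\in N_{c'}}w_q=w_c^*/w_{c'}^*+O(D(G)).
\]
\end{itemize}
\end{theorem}

The proof is in Sections~\ref{sec:proofL} and~\ref{sec:proofgate}. For $k_1=k_1^*$, under the conditions of part (b), these are all the rates of \cite[Theorem 3]{source}, with biases taken up to a common shift.

\subsection{Lower Bounds}

Let $\mathsf S(G)\subset\R^d$ be the set of expert slopes of $G$, and let $d_{\rm H}$ be the Hausdorff distance. Put $\mathcal N_n=\{G\in\G:H(G,G_*)\leq n^{-1/2}\}$. We say that $\rho_n$ is a \emph{local minimax lower bound} if, for some $c>0$ and all large $n$,
\[
\inf_{\widehat{\mathsf S}}\ \sup_{G\in\mathcal N_n}\PP_G\big(d_{\rm H}(\widehat{\mathsf S},\mathsf S(G))\geq c\rho_n\big)\geq1/64 ,
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
Assume (A.3) and (A.4). Let $m\geq2$ and $1\leq m_0\leq m$.
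\begin{itemize}
\item[(a)] Suppose that the inner gate is Softmax and $k_2\geq m+(k_2^*-1)m_0$, or that the outer gate is Softmax and $k_1\geq m+(k_1^*-1)m_0$. For small $\eps>0$ there is $G_\eps\in\G$ with $H(G_\eps,G_*)\lesssim\eps^{2m}$ and a cell of size $m$ on which
\[
\|\Delta\eta_i\|=\eps^{1+m/m_0}.
\]
In the first case $G_\eps$ is aligned, and the other cells of that group have size $m_0$. In both cases $n^{-\frac1{4m}-\frac1{4m_0}}$ is a local minimax lower bound.
\item[(b)] Let the type be arbitrary and $k_2\geq k_2^*+m-1$. For a cell of size $m$, the exponents of $\eta$, $\tau$ and $\nu$ cannot be smaller than $2$, $2m$ and $m$ respectively. Also, $n^{-1/4}$ is a local minimax lower bound.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. The claims on $\tau$ and $\nu$ in part (b) come from the construction of \cite{zz,wuyang} and are included for completeness.

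\subsection{Summary of Main Theoretical Findings}

\begin{table}[ht]
\centering
\caption{Slope exponent $r$ for a cell of size $m\geq2$. The rate is $\Ot(n^{-1/(2r)})$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Setting & \cite{source} with Lemma~\ref{lem:zz} & Upper bound & Lower bound\\
\midrule
SS, aligned & $m$ & $\overline r(m,m_0)$ & $\underline r(m,m_0)$\\
LS, aligned & not treated & $\overline r(m,m_0)$ & $\underline r(m,m_0)$\\
SL, aligned & $m$ & $2$ & $2$\\
LL, any widths & $2$, for $k_1=k_1^*$ only & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows that for aligned fits our bounds depend only on the inner gate. The outer gate matters when the number of groups is over-specified.

Under type LL, Proposition~\ref{prop:density}, Theorem~\ref{thm:LL}(a) and the triangle inequality show that the MLE estimates $\mathsf S(G)$ at the rate $(\log n/n)^{1/4}$, uniformly over $\mathcal N_n$. Under any other type, making a Softmax level $m$ times too wide forces an error of order at least $n^{-1/(2m)}$ over $\mathcal N_n$ on every estimator. This is Theorem~\ref{thm:lower}(a) with $m_0=m$.

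\section{Discussion}\label{sec:discussion}

The advantage of Laplace gating proposed in \cite{source} is real, and our proofs locate its cause. Laplace weights have positive limits as $\|x\|\to\infty$, so a slope error remains visible far from the data. Analytic continuation carries this information back to the support of $X$. Softmax weights can vanish exponentially, and they hide slope errors through \eqref{eq:tilt} when all competing experts are replicated.

\para{Future directions.} The exact Softmax exponent for $1<m_0<m$ remains open within the window \eqref{eq:gap}. For split cells outside type LL we prove only the exponent $2m_j$, and for type SS we prove alignment only under Proposition~\ref{prop:align}(b). Our lower bounds concern the Hellinger inequalities and the risk over $\mathcal N_n$; they do not describe the MLE at the single point $G_*$. Finally, our constants are not explicit, and as in \cite{source} the compactness of $\Theta$ keeps the fitted weights away from zero.

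\section{Proofs for Convergence of Expert Estimation}\label{sec:proofs}

\para{Overview.} The class $\G$ is a finite union of compact parameter sets, one for each tree shape. It is therefore enough to prove each inequality in a neighborhood of each point $G_0$ of such a set. If $D(G_0)>0$, this is immediate, since $D$ is continuous and the loss is bounded. From now on we fix $G_0$ with $D(G_0)=0$ and write $D=D(G)$.

Let $\mathcal C$ be the finite set of Laplace centers of $G_0$ and $G_*$. Let $U$ be a connected component of $\R^d\setminus\mathcal C$ with $\PP_X(U)>0$. If $d\geq2$, then $U=\R^d\setminus\mathcal C$. The weights $g_i(x)$ are positive and jointly analytic in $(x,G)$ near $U\times\{G_0\}$.

Comparing growth as $t\to+\infty$ gives the following fact.
\begin{itemize}
\item[($*$)] Functions $e^{\mu t+\nu t^2/2}$ with distinct real pairs $(\mu,\nu)$ are linearly independent over the polynomials in $t$.
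\end{itemize}
For $x$ outside finitely many hyperplanes, distinct experts of $G_0$ and $G_*$ have distinct pairs of mean and variance. Apply ($*$) to the moment generating functions and use (A.2). It follows that each leaf of $G_0$ carries a true expert, no cell is empty, and
\begin{equation}\label{eq:weights}
\sum_{i\in\V_j}g_i(x)=g_j^*(x)\quad\text{at }G=G_0 .
\end{equation}
This identity holds for $\PP_X$-almost every $x$, and hence on all of $U$ by analyticity. The cells, and so the exponents $r_j$, are constant near $G_0$.

\para{Step 1 - An ideal of small functions.} Ideals of analytic germs are a standard tool for singular statistical models \cite{watanabe}. Let $\mathcal O$ be the ring of convergent complex power series in $G-G_0$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, every ideal $\mathfrak a$ equals $\bigcap_N(\mathfrak a+\mathfrak m^N)$.

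Call a linear functional on $\mathcal O$ a \emph{test} of $\mathfrak a$ if it depends on finitely many Taylor coefficients and vanishes on $\mathfrak a$. Since $\mathcal O/\mathfrak m^N$ is finite-dimensional, a germ lies in $\mathfrak a$ if and only if all tests of $\mathfrak a$ annihilate it. This has two consequences.
\begin{itemize}
\item[(C1)] If $f_k\in\mathfrak a$ converges coefficientwise to $f\in\mathcal O$, then $f\in\mathfrak a$. In particular, we may differentiate a family in $\mathfrak a$ with respect to an auxiliary variable.
\item[(C2)] Let the coefficients of $f_x\in\mathcal O$ be analytic in $x$ on a connected open set. If $f_x\in\mathfrak a$ on a nonempty open subset, then $f_x\in\mathfrak a$ for all $x$.
\end{itemize}

Let $\chi_G(x,t)=\int e^{ty}p_G(y|x)\,dy$, and fix a closed ball $B\subset U$ with $\PP_X(B)>0$. Let $\fI$ be the ideal generated by the germs
\[
G\mapsto\int_B\phi(x)\,[\chi_G(x,t)-\chi_{G_*}(x,t)]\,d\PP_X(x),
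\]
where $t$ is purely imaginary and $\phi$ is measurable with $|\phi|\leq1$. Each generator is at most $\E_X\int|p_G-p_{G_*}|\,dy\leq2\sqrt2D$ in absolute value. Hence \emph{each element of $\fI$ is $O(D)$ near $G_0$}. The constant and the neighborhood depend on the element. We will apply this bound to only finitely many elements.

\para{Step 2 - Separating the cells.} Write $\Delta\mu_i(x)=\Delta\eta_i^\top x+\Delta\tau_i$.

\begin{lemma}\label{lem:cell}
For all $j$, $x\in U$ and $t\in\mathbb C$,
\[
\Phi_j(x,t):=\sum_{i\in\V_j}g_i(x)\,e^{t\Delta\mu_i(x)+t^2\Delta\nu_i/2}-g_j^*(x)\in\fI .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a test of $\fI$. The function $\ell(\chi_G(x,t)-\chi_{G_*}(x,t))$ is analytic in $x\in U$ and entire in $t$. Since $\ell$ commutes with the integral over $B$, for imaginary $t$ this function vanishes for $\PP_X$-almost every $x\in B$. By (A.2) and analyticity it vanishes identically. It equals
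\[
\sum_je^{t((\eta_j^*)^\top x+\tau_j^*)+t^2\nu_j^*/2}\,\ell(\Phi_j(x,t)).
\]
Each $\ell(\Phi_j(x,t))$ is a polynomial in $t$, because $\Delta\mu_i(x)$ and $\Delta\nu_i$ lie in $\mathfrak m$. By ($*$), these polynomials vanish for $x$ outside finitely many hyperplanes. By continuity they vanish for all $x\in U$.
\end{proof}

\para{Step 3 - A bound valid for all gates.} Fix $x\in U$. By (C1), the $t$-derivatives of $\Phi_j(x,t)$ at $0$ lie in $\fI$. If $m_j=1$, the first two give $|\Delta\mu_i(x)|+|\Delta\nu_i|\lesssim D$.

If $m_j=m\geq2$, let $\lambda$ be the largest of the numbers $|\Delta\mu_i(x)|$ and $|\Delta\nu_i|^{1/2}$ over $i\in\V_j$. Near $G_0$ we have $\lambda\leq1$, and the weights $g_i(x)$ are bounded below. Lemma~\ref{lem:zz}, homogeneity and compactness give some $1\leq k\leq2m$ with $|\partial_t^k\Phi_j(x,0)|\gtrsim\lambda^k\geq\lambda^{2m}$. Thus $\lambda^{2m}\lesssim D$.

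Now use $d+1$ affinely independent points $x$. This bounds the terms of $\mathcal L_r$ with $m_j=1$, and for $m_j\geq2$ it gives
\begin{equation}\label{eq:base}
\|\Delta\eta_i\|^{2m_j}+|\Delta\tau_i|^{2m_j}+|\Delta\nu_i|^{m_j}\lesssim D\qquad(i\in\V_j).
\end{equation}
For Theorems~\ref{thm:SS}, \ref{thm:SL} and~\ref{thm:LL}(a), it remains only to improve the slope exponent in \eqref{eq:base}.

\subsection{Proof of Theorem~\ref{thm:SS}: When the Inner Gate Is Softmax}\label{sec:proofSS}

The core of the proof is a lemma about $m$ atoms that move with velocities $e_i$ while their moments barely change. Testing moments against squared polynomials goes back to \cite{lindsay,wuyang}, and grouping atoms by scale to \cite{hk}.

\begin{lemma}\label{lem:atoms}
Let $m\geq2$, $1\leq m_0\leq m$ and $0<\eps\leq1$. For $i\leq m$ and $l\leq m_0$, consider real numbers with
\[
w_i\asymp1,\qquad|z_i|,|u_l|\lesssim1,\qquad|e_i|,|\alpha_i|\lesssim\eps,\qquad|\gamma_i|\lesssim\eps^2 .
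\]
Put $P(z)=\prod_l(z-u_l)$, and for a polynomial $Q$ put
\[
F_Q(t)=\sum_iw_i\exp(\alpha_it+\gamma_it^2/2)\,Q(z_i+e_it).
\]
Assume that
\begin{itemize}
\item[(H1)] $|F_Q'(0)|+|F_Q''(0)|\lesssim\eps^{2m}$ for $Q=1,z,\ldots,z^{2m}$;
\item[(H2)] $P(z_i+e_it)^2\lesssim\eps^{2m}$ for all $i$ and all $t\in[-1,1]$.
\end{itemize}
Then $E=\max_i|e_i|$ satisfies
\[
\text{(a)}\quad E\lesssim\eps^2,\qquad\qquad\text{(b)}\quad E\lesssim\eps^{(m+m_0-1)/m_0},
\]
with constants that depend only on $m$ and the constants in the hypotheses.
\end{lemma}

\begin{proof}
Suppose that the ratio of the two sides of (a), or of (b), tends to infinity along a sequence of instances. Then $\eps\to0$. Relabel so that $E=|e_1|$, and put $\delta=E/\eps\lesssim1$. After passing to a subsequence, each point $y$ among the $z_i$ and $u_l$ is either \emph{near}, meaning $|y-z_1|=o(\delta)$, or \emph{far}, meaning $|y-z_1|\gtrsim\delta$.

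By linearity, (H1) holds for every $Q$ of degree at most $2m$ with bounded coefficients. We have
\begin{align*}
F_Q'(0)&=\sum_iw_i\big[e_iQ'(z_i)+\alpha_iQ(z_i)\big],\\
F_Q''(0)&=\sum_iw_i\big[e_i^2Q''(z_i)+2e_i\alpha_iQ'(z_i)+(\alpha_i^2+\gamma_i)Q(z_i)\big].
\end{align*}
Let $R$ be a monic polynomial of degree less than $m$ whose roots are far, and let $Q=(z-z_1)^2R^2$. At a near $z_i$ we have $R(z_i)\sim R(z_1)$ and $|R^{(k)}(z_i)|\lesssim|R(z_1)|\delta^{-k}$. Therefore
\[
Q(z_i)=o(\delta^2)R(z_1)^2,\qquad Q'(z_i)=o(\delta)R(z_1)^2,\qquad Q''(z_i)=(2+o(1))R(z_1)^2 .
\]
Since $\eps\delta=E$, the near atoms contribute to $F_Q''(0)$ the amount
\begin{equation}\label{eq:near}
R(z_1)^2\Big(2\sum_{z_i\text{ near}}w_ie_i^2+o(E^2)\Big)\gtrsim E^2\delta^{2\deg R}.
\end{equation}

\emph{Proof of (a).} Here $\delta/\eps\to\infty$. Take $R=\prod_{z_i\text{ far}}(z-z_i)$. Suppose first that atom $1$ is the only near atom. For $Q=(z-z_1)R^2$ we get $F_Q'(0)=w_1e_1R(z_1)^2$. Then (H1) gives $\eps\delta^{2m-1}\lesssim\eps^{2m}$, a contradiction.

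Otherwise $\deg R\leq m-2$, and we take $Q=(z-z_1)^2R^2$. A far atom contributes $2w_ie_i^2(z_i-z_1)^2R'(z_i)^2\geq0$ to $F_Q''(0)$. So \eqref{eq:near} and (H1) give $\eps^2\delta^{2m-2}\lesssim\eps^{2m}$, again a contradiction.

\emph{Proof of (b).} Here the assumed failure reads
\begin{equation}\label{eq:fail}
\eps^{2m}=o\big(E^2\delta^{2m_0-2}\big).
\end{equation}
Let $k$ be the number of indices $l$ for which $u_l$ is near. If $k=0$, then (H2) gives $\eps^{2m}\gtrsim P(z_1)^2\gtrsim\delta^{2m_0}$. This contradicts \eqref{eq:fail}, since $E\leq\delta$. Hence $k\geq1$.

Take $R=\prod_{u_l\text{ far}}(z-u_l)$ and $Q=(z-z_1)^2R^2$, which has degree at most $2m_0$. Let $z_i$ be far and $|t|\leq1$, and put $y=z_i+e_it$. Since $E=o(\delta)$, we have $|y-z_1|\gtrsim\delta$, and $|y-u_l|\sim|y-z_1|$ for each near $u_l$. By (H2),
\[
0\le Q(y)\lesssim P(y)^2\,|y-z_1|^{2-2k}\lesssim\eps^{2m}\delta^{2-2k}.
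\]
The map $t\mapsto Q(z_i+e_it)$ is a polynomial of bounded degree, so its first two derivatives at $0$ obey the same bound. The far atoms thus contribute $O(\eps^{2m}\delta^{2-2k})$ to $F_Q''(0)$. With \eqref{eq:near} and (H1), this gives
\[
E^2\delta^{2m_0-2k}\lesssim\eps^{2m}+\eps^{2m}\delta^{2-2k}\lesssim\eps^{2m}\delta^{2-2k},
\]
which contradicts \eqref{eq:fail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SS}]
Split cells are covered by \eqref{eq:base}. Let $\V_j$ be unsplit with $m=m_j\geq2$, and let $j'$ be an anchor with $m_0=|\V_{j'}|=m_j^0$.

For $i\in\V_j\cup\V_{j'}$ we can write $g_i(x)=\Gamma(x)e^{\omega_i^\top x+\beta_i}$, where $\Gamma(x)$ does not depend on $i$ and is a unit of $\mathcal O$. By (A.3), $g_j^*(x)=e^{\zeta^\top x+\zeta_0}g_{j'}^*(x)$ with $\zeta=\omega_j^*-\omega_{j'}^*$ and $\zeta_0=\beta_j^*-\beta_{j'}^*$. Divide $\Phi_j(x,t)-e^{\zeta^\top x+\zeta_0}\Phi_{j'}(x,0)$ by $\Gamma(x)$. Lemma~\ref{lem:cell} gives
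\begin{equation}\label{eq:anchor}
\sum_{i\in\V_j}e^{\omega_i^\top x+\beta_i+t\Delta\mu_i(x)+t^2\Delta\nu_i/2}-\sum_{l\in\V_{j'}}e^{(\omega_l+\zeta)^\top x+\beta_l+\zeta_0}\in\fI
\end{equation}
for $x\in U$. By (C2), this holds for all $x\in\R^d$.

Fix a coordinate vector $v$ and set
\begin{gather*}
w_i=e^{\beta_i},\quad z_i=v^\top\omega_i,\quad e_i=v^\top\Delta\eta_i,\quad\alpha_i=\Delta\tau_i,\quad\gamma_i=\Delta\nu_i,\\
w_l'=e^{\beta_l+\zeta_0},\quad u_l=v^\top(\omega_l+\zeta),\quad\eps=D^{1/(2m)}.
\end{gather*}
By \eqref{eq:base} we may assume $D>0$, and the size conditions of Lemma~\ref{lem:atoms} hold. Put $x=sv$ in \eqref{eq:anchor} and differentiate $k$ times in $s$ at $0$. This yields
\[
F_Q(t)-\sum_lw_l'Q(u_l)\in\fI\qquad\text{for }Q=z^k .
\]
Differentiating in $t$ gives (H1).

For $k\leq2m_0$ and $t\in\{0,1,\ldots,m_0\}$, the displayed germs are $O(D)$. Combine these bounds using the coefficients of $P^2$, which are bounded. The sum over $l$ vanishes, so $F_{P^2}(t)\lesssim D$. All terms of $F_{P^2}(t)$ are nonnegative, so $P(z_i+e_it)^2\lesssim D$ at these $m_0+1$ values of $t$. Lagrange interpolation gives (H2).

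Lemma~\ref{lem:atoms} now gives $|e_i|^m\lesssim D$ and $|e_i|^{2mm_0/(m+m_0-1)}\lesssim D$. Letting $v$ run over the coordinate vectors completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:SL} and~\ref{thm:LL}(a): When the Inner Gate Is Laplace}\label{sec:proofL}

For type LL, put $\tilde g_i=g_i$. For an unsplit cell of type SL, let $\tilde g_i$ be $g_i$ divided by the common outer weight, which is a unit of $\mathcal O$. In both cases $\tilde g_i$ is a product of Laplace gates. From $\partial_t^2\Phi_j(x,0)\in\fI$ we get
\begin{equation}\label{eq:second}
M(x):=\sum_{i\in\V_j}\tilde g_i(x)\big[(\Delta\eta_i^\top x+\Delta\tau_i)^2+\Delta\nu_i\big]\in\fI\qquad(x\in U).
\end{equation}

\para{When $d\geq2$.} Fix a unit vector $v$. Then $Tv\in U$ for large $T$. As $T\to\infty$,
\[
T-\|Tv-c\|=T-T\sqrt{1-2v^\top c/T+c^\top c/T^2}\longrightarrow v^\top c .
\]
The middle expression converges uniformly on bounded sets of complex $c$, so all derivatives in $c$ converge too. Adding $T$ to all scores does not change a gate. Hence $\tilde g_i(Tv)$ converges coefficientwise to a germ $\tilde g_i^{\,v}$, obtained by replacing each score with $v^\top c$. This germ is positive at $G_0$. Applying (C1) to $T^{-2}M(Tv)$ gives
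\[
\sum_{i\in\V_j}\tilde g_i^{\,v}\,(v^\top\Delta\eta_i)^2\in\fI .
\]
The terms are nonnegative, so $(v^\top\Delta\eta_i)^2\lesssim D$. Taking coordinate vectors gives $\|\Delta\eta_i\|^2\lesssim D$.

\para{When $d=1$.} On the interval $U$, each germ $|x-c|$ equals $\pm(x-c)$ with a fixed sign. So the Taylor coefficients of $\tilde g_i(x)$ are rational functions of $e^x$. For a test $\ell$ of $\fI$, \eqref{eq:second} gives
\[
x^2A_2(e^x)+xA_1(e^x)+A_0(e^x)=0,\qquad A_2(e^x)=\ell\Big(\sum_{i\in\V_j}\tilde g_i(x)(\Delta\eta_i)^2\Big),
\]
with $A_0,A_1,A_2$ rational. The functions $x$ and $e^x$ are algebraically independent, so $A_2=0$. Thus $\sum_{i\in\V_j}\tilde g_i(x)(\Delta\eta_i)^2\in\fI$, and again $|\Delta\eta_i|^2\lesssim D$.

Steps 1--3 used only that the leaf weights are positive and analytic. The argument above used only that they are products of Laplace gates. The proof therefore applies at any depth. \qed

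\subsection{Proof of Theorem~\ref{thm:LL}(b): The Gating Parameters}\label{sec:proofgate}

\para{Step 1 - The structure of $G_0$.} Equation \eqref{eq:weights} is a rational identity in the functions $y_c=e^{-\|x-c\|}$, $c\in\mathcal C$. By Lemma~\ref{lem:indep} in Appendix~\ref{app:ident}, it holds for arbitrary positive values of the $y_c$.

Let $i\in\V_j$ lie in the fitted group $I$, and let $j$ lie in the true group $J$. Send either $y_{a_J^*}$ or $y_{\omega_j^*}$ to $0$, keeping the other variables fixed. Then $g_j^*\to0$, so $g_i\to0$ by positivity. Hence $\{a_I,\omega_i\}=\{a_J^*,\omega_j^*\}$ at $G_0$.

Suppose that $a_I=\omega_j^*$. Since the true centers are distinct, all leaves of $I$ then lie in $\V_j$ and have center $a_J^*$. The inner gate of $I$ is then constant, and $g_i\not\to0$ as $y_{a_J^*}\to0$, a contradiction. So $a_I=a_J^*$ and $\omega_i=\omega_j^*$. Moreover, $I$ has a leaf outside $\V_j$, because $g_i\to0$ as $y_{\omega_j^*}\to0$.

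\para{Step 2 - Centers.} For $q\in N_c$ put $\Delta_q=c_q-c$. Let $\fJ$ be the ideal generated by the coordinates of all the $\Delta_q$.

Fix a true center $c$. Let $W_c(x)$ be the total weight of the cells of the true experts at or below $c$, and let $W_c^*(x)$ be its true value. Lemma~\ref{lem:cell} at $t=0$ gives $W_c(x)-W_c^*(x)\in\fI$.

The quantity $W_c$ is an analytic function of the biased scores of the nodes. For $q\in N_c$, let $\kappa_q$ be its derivative in the score of $q$, evaluated at $x=c$ with all displacements $\Delta$ set to zero. This is a germ in the biases. For a group $q$ it equals $\sigma_q(1-W_c)$. For a leaf $q$ it equals $g_q$ times the inner weight of those leaves of its group that lie outside $N_c$. By Step 1, $\kappa_q>0$ at $G_0$ in both cases.

Take $x=c+\lambda v$ with $\|v\|=1$ and $\lambda>0$ small. For $q\in N_c$,
\[
-\|x-c_q\|\equiv-\lambda+v^\top\Delta_q-\frac{\|\Delta_q\|^2-(v^\top\Delta_q)^2}{2\lambda}\pmod{\fJ^3},
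\]
while all other scores are analytic at $x=c$. Truncate $W_c(x)-W_c^*(x)$ after degree two in the displacements, multiply by $\lambda$, and let $\lambda\downarrow0$. By (C1),
\[
\sum_{q\in N_c}\kappa_q\big(\|\Delta_q\|^2-(v^\top\Delta_q)^2\big)\in\fI+\fJ^3 .
\]
Sum over the coordinate vectors $v$ and over $c$. With $\rho=\max_q\|\Delta_q\|$, we get $(d-1)\rho^2\lesssim D+\rho^3$. So $\rho^2\lesssim D$ near $G_0$.

Next truncate after degree one, let $\lambda\downarrow0$, and subtract the limits for $v$ and $-v$. This gives $\sum_{q\in N_c}\kappa_qv^\top\Delta_q\in\fI+\fJ^2$. Hence $\sum_{q\in N_c}\kappa_q\Delta_q=O(D)$, which settles the case $|N_c|=1$.

\para{Step 3 - Masses.} If the nodes of $N_c$ compete in one gate, then $\kappa_q/w_q$ is the same for all $q\in N_c$. So $\sum_{q\in N_c}w_q\Delta_q=O(D)$. At a fixed $x\in U$, Taylor's formula gives
\[
\sum_{q\in N_c}w_qe^{-\|x-c_q\|}=e^{-\|x-c\|}\sum_{q\in N_c}w_q+O(D).
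\]
The same holds for $c'$. The ratio of the two left sides is $W_c(x)/W_{c'}(x)=W_c^*(x)/W_{c'}^*(x)+O(D)$, and the claim follows. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:worst}}\label{sec:prooflower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(u_i,p_i)_{i\leq m}$ be the Gauss--Hermite rule for a standard normal variable $Z$. Its weights are positive, and it is exact for polynomials of degree less than $2m$. Let $(u_l',p_l')_{l\leq m_0}$ be the rule of order $m_0$. These rules are used for Gaussian mixtures in \cite{wuyang,zz}; here we couple the gate to the intercept through \eqref{eq:tilt}. Fix a unit vector $v$, and put $\delta=\eps^{m/m_0}\leq\eps$ and $s=v^\top x$.

\emph{Construction for (a).} For an inner Softmax gate, replace the first leaf of the first true group by the $m$ leaves
\[
(\beta,\omega,\eta,\tau,\nu)=\big(\beta_1^*+\log p_i,\ \omega_1^*+\delta u_iv,\ \eta_1^*-\delta\eps v,\ \tau_1^*+\eps u_i,\ \nu_1^*-\eps^2\big).
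\]
Replace each other leaf of that group by $m_0$ copies, adding $(\log p_l',\delta u_l'v)$ to $(\beta,\omega)$ in copy $l$.

For an outer Softmax gate, replace the first group by $m$ copies. In copy $i$, add $(\log p_i,\delta u_iv)$ to $(b,a)$ and change the first expert $(\eta,\tau,\nu)$ as above. Replace each other group by $m_0$ copies, adding $(\log p_l',\delta u_l'v)$ to $(b,a)$ in copy $l$.

In both cases $G_\eps\in\G$ for small $\eps$, by (A.4), and the cells are as claimed.

\emph{The Hellinger bound.} Write $\pi_j$ for the density of true expert $j$ at $x$, and $(\mu,\nu)$ for the mean and variance of $\pi_1$. Put $\|\psi\|_*^2=\int\psi^2/\pi_1\,dy$ and
\[
f(u)=e^{\delta su}\,\pi(\cdot\,|\,\mu-\delta\eps s+\eps u,\ \nu-\eps^2).
\]
A Gaussian integral gives $\|\partial_\mu^k\pi(\cdot|\mu+\theta,\nu')\|_*\leq Ce^{C\theta^2}$ for $k\leq2m$, $\theta\in\R$ and $\nu/2\leq\nu'\leq\nu$. Since $s$ is bounded and $\delta\leq\eps$, it follows that $\|f^{(2m)}(u)\|_*\lesssim\eps^{2m}e^{C'\eps^2u^2}$.

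Expand $f$ at $u=0$ through degree $2m-1$. The rule integrates the Taylor polynomial exactly, and for small $\eps$ the remainder is integrable against the normal law. By \eqref{eq:tilt},
\[
\Big\|\sum_ip_if(u_i)-e^{\delta^2s^2/2}\pi_1\Big\|_*\lesssim\eps^{2m}.
\]
Because $\delta^{2m}\leq\delta^{2m_0}=\eps^{2m}$, both $\sum_ip_ie^{\delta su_i}$ and $\sum_lp_l'e^{\delta su_l'}$ equal $e^{\delta^2s^2/2}(1+O(\eps^{2m}))$. The factor $e^{\delta^2s^2/2}$ cancels in the modified gate. Hence, uniformly in $x$,
\[
p_{G_\eps}=\sum_jg_j^*(x)\big(1+O(\eps^{2m})\big)\pi_j+g_1^*(x)\,\psi_x,\qquad\|\psi_x\|_*\lesssim\eps^{2m}.
\]
Now $p_{G_*}\geq g_1^*\pi_1$ and $h^2(p,q)\leq\int(p-q)^2/q$. Therefore $H(G_\eps,G_*)\lesssim\eps^{2m}$.

\emph{Construction for (b).} The first construction with $\delta=0$ and $m_0=1$ makes sense for every type. It has $H\lesssim\eps^{2m}$, $\max_i|\Delta\tau_i|\asymp\eps$ and $|\Delta\nu_i|=\eps^2$. For the slope, split the first leaf into copies with $\beta_1^*+\log p_i$ and $\eta_1^*+\eps u_iv$. Since $\sum_ip_iu_i=0$, a second-order expansion gives $H\lesssim\eps^2$, while $\max_i\|\Delta\eta_i\|\asymp\eps$. In both examples, other leaves can be split into exact copies without changing the density.

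\emph{The minimax bounds.} In the slope constructions, choose $\eps$ as a small multiple of $n^{-1/(4m)}$ in (a) and of $n^{-1/4}$ in (b). Then $G_\eps\in\mathcal N_n$, and $d_{\rm H}(\mathsf S(G_\eps),\mathsf S(G_*))$ has the stated order. The two laws of the sample have Hellinger affinity at least $(1-1/n)^n\geq1/4$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least $\frac12(1/4)^2$. So under one of the two models, any estimator errs by at least half that distance with probability at least $1/64$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Put $q=k_2^*-1$ and $K=2k_2/(1+\sqrt q)^2$. A cell of an aligned model satisfies $m+qm_0\leq k_2$. Hence $\overline r\leq2m_0\leq2\lfloor k_2/k_2^*\rfloor$. By Cauchy--Schwarz, $(1/m+1/m_0)(m+qm_0)\geq(1+\sqrt q)^2$, so the harmonic mean of $m$ and $m_0$ is at most $K$. Since $K\geq k_2/k_2^*>1$, Theorem~\ref{thm:SS} and \eqref{eq:gap} give $r^\star\leq\max\{2,K+3/5\}\leq K+1$.

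The harmonic mean equals $K$ at the real point $m_0=k_2/(q+\sqrt q)$, $m=\sqrt q\,m_0$. Its two partial derivatives are nonnegative and sum to at most $2$. If $m_0\geq2$, round both numbers down and apply Theorem~\ref{thm:lower}(a) to get $r^\star\geq K-2$. If $m_0<2$, then $K<4$, and Theorem~\ref{thm:lower}(b) gives $r^\star\geq2>K-2$.
\end{proof}

\appendix

\section{Proof for Convergence of Density Estimation}\label{app:density}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Fix a tree shape, of any depth. By (A.1), $p_G(y|x)\leq Ce^{-cy^2}$, and $\log p_G(y|x)$ is Lipschitz in $G$ with constant $C(1+y^2)$. Hence
\[
\big|\sqrt{p_G}-\sqrt{p_{G'}}\big|\lesssim\|G-G'\|\,(1+y^2)e^{-cy^2/2}.
\]
There are finitely many shapes, each with a bounded finite-dimensional parameter set. So the Hellinger bracketing entropy of the class at a small scale $u$ is $O(\log(1/u))$. Its entropy integral up to a small $\delta$ is at most $\Psi(\delta)=C\delta\sqrt{\log(1/\delta)}$.

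Theorem 7.4 of \cite{vdg} states that, for a universal constant $c_0$, the Hellinger error of the MLE exceeds $\delta$ with probability at most $c_0e^{-n\delta^2/c_0^2}$, provided that $\Psi(\delta)/\delta^2$ is non-increasing and $\sqrt n\,\delta^2\geq c_0\Psi(\delta)$. Take $\delta$ to be a large multiple of $\sqrt{\log n/n}$. None of the constants depends on which member of the class generates the data.
\end{proof}

\section{Identifiability of the Groups}\label{app:ident}

\begin{lemma}\label{lem:indep}
Let $d\geq2$ and let $\mathcal C\subset\R^d$ be finite. The functions $\exp(\omega^\top x-\sum_{c\in\mathcal C}n_c\|x-c\|)$, indexed by $(\omega,(n_c))\in\R^d\times\mathbb Z^{\mathcal C}$, are linearly independent on $\R^d\setminus\mathcal C$.
\end{lemma}

\begin{proof}
This is the classical differential-field argument. The set $\R^d\setminus\mathcal C$ is connected. Let $\mathbb K$ be the field of functions on it generated over $\R$ by the coordinates and the distances $\|x-c\|$. This field is closed under partial differentiation.

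Suppose that there is a linear relation over $\mathbb K$, and take a shortest one. Divide by its first term to get $1+\sum_kf_ke^{\phi_k}=0$ with $f_k\in\mathbb K\setminus\{0\}$. Each $\phi_k$ is nonconstant, since it is a nonzero linear function or has a conical singularity. Differentiation gives a shorter relation, so each $f_ke^{\phi_k}$ is constant. Then $\phi_k$ and $e^{\phi_k}$ are both semialgebraic on some ball, where $\phi_k$ is nonconstant by analyticity. This makes $\exp$ semialgebraic on an interval, which is false.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
By compactness, and because the cells are constant near each zero of $D$, it suffices to treat $G_0$ with $D(G_0)=0$. The case $k_1^*=1$ is trivial. Let $S_J\neq\emptyset$ be the set of fitted groups that meet a cell of the true group $J$. We must show that the $S_J$ are distinct singletons.

In every case considered, $U$ is dense in $\R^d$. Summing \eqref{eq:weights} over the experts of $J$ gives
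\begin{equation}\label{eq:groups}
\sum_{I\in S_J}\sigma_I(x)L_{IJ}(x)=\sigma_J^*(x)\qquad(x\in\R^d),
\end{equation}
where $L_{IJ}\in(0,1]$ is the inner weight that group $I$ gives to the cells of $J$.

\emph{Type LS.} By Lemma~\ref{lem:indep}, \eqref{eq:groups} remains true when the functions $e^{-\|x-c\|}$ are replaced by free positive variables $y_c$. Let $y_{a_J^*}\to0$. The right side tends to $0$, so $a_I=a_J^*$ for all $I\in S_J$. The $k_1^*$ sets $S_J$ are therefore disjoint, and so they are singletons.

\emph{Types SL and SS.} For SS, take $v$ and $W$ from the hypothesis. For SL, take $W=0$ and a unit vector $v$ for which the $v^\top a_J^*$ are distinct. In both cases $e^{-WT}\lesssim L_{IJ}(\pm Tv)\leq1$ for $T\geq0$; for SL this holds because Laplace gates are bounded below on $\R^d$.

Compare exponential rates in \eqref{eq:groups} along $x=Tv$. The numbers $\max_{I\in S_J}v^\top a_I-v^\top a_J^*$ all lie in one interval of length $W$. Using $x=-Tv$, the same is true with minima in place of maxima.

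Order the true groups by $v^\top a_J^*$. The gaps exceed $W$, so the maxima are strictly increasing in $J$, and so are the minima. There are at most $k_1^*$ fitted groups. Hence the numbers $v^\top a_I$ are distinct, and both the maximum and the minimum over $S_J$ equal the $J$-th smallest of them. The $S_J$ are thus distinct singletons.
\end{proof}

\end{document}
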